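# A Lezanski – Polyak – Lojasiewicz inequality in measure and uniform rates for the gradient projection algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S\subset\mathbb R^n$ be a compact connected real-analytic manifold without boundary of dimension $m\geqslant2$. Let $f$ range over the real functions that extend holomorphically, with modulus at most 1, to a fixed complex neighbourhood of $S$. We estimate the measure of the set of values taken by $f$ where its tangential gradient is small. It follows that the gradient projection algorithm with a small constant step has $O(\varepsilon^{-1}\ln^{m-1}(1/\varepsilon))$ iterates with gradient larger than $\varepsilon$. Suppose also that an error bound with power $\alpha<1/4$ holds for the set of minimizers on the initial sublevel set. Then the error in the function after $k$ steps is $O\big((k^{-1}\ln^{m-2}k)^{4\alpha}\big)$, in place of Balashov's $O(k^{-\alpha/(1-\alpha)})$. The constants depend only on $S$, the neighbourhood, the step and the parameters of the error bound. On flat tori both orders are exact in the worst case, including the logarithms. For $1/4\leqslant\alpha<1$ we also improve the power, with no claim of optimality.

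**Keywords:** Lezanski – Polyak – Lojasiewicz inequality, error bound condition, gradient projection algorithm, real-analytic function, near-critical values

## Introduction

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm, and use the Hermitian norm in complex spaces. The distance to a set $A$ is $\varrho(x,A)$, the metric projection onto $A$ is $P_A$, and $|E|$ is the Lebesgue measure of $E$. Put $\ell(\tau)=1+\max\{0,\ln\tau\}$.

Let $S\subset\mathbb R^n$ be a compact connected real-analytic manifold without boundary, $\dim S=m\geqslant2$, with tangent subspaces $T_x$. For a real-analytic function $f$ we study the problem $\min_{x\in S}f(x)$. Let $f_*$ be its value, $\Omega_0$ its set of solutions, $g(x)=P_{T_x}f'(x)$, and $\Omega=\{x\in S:g(x)=0\}$. The *gradient projection algorithm (GPA)* is
$$x_0\in S,\qquad x_{k+1}=P_S(x_k-tg(x_k)).\tag{1}$$
Put $S_0=\{x\in S:f(x)\leqslant f(x_0)\}$. The *Lezanski – Polyak – Lojasiewicz (LPL) inequality* reads
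$$\|g(x)\|^\beta\geqslant\nu(f(x)-f_*),\qquad x\in S_0.\tag{2}$$
For $\beta<2$ and small $t$, a standard recursion turns it into $f(x_k)-f_*=O(k^{-\beta/(2-\beta)})$, see [1].

For each fixed analytic function a local form of (2) holds with some $\beta>1$. Hence the iterates converge, and the values approach their limit as $o(1/k)$ [2, 3]. Related results are an $o(1/k)$ rate for the smallest gradient [4] and the exact asymptotics of the gradient flow [5]. In all of them the constants, and the moment when the asymptotic regime begins, depend on $f$ in an uncontrolled way.

To obtain controlled constants, Balashov [1] started from the error bound condition
$$\varrho(x,\Omega)\leqslant\mu\|g(x)\|^\alpha,\qquad x\in S,\tag{3}$$
where $0<\alpha\leqslant1$, and from the separation condition
$$\varrho(x,\Omega_0)\leqslant\varrho(x,\Omega\setminus\Omega_0),\qquad x\in S_0.\tag{4}$$
He proved (2) with $\beta=2\alpha$, which gives the rate $k^{-\alpha/(1-\alpha)}$ for $\alpha<1$. Other passages from error bounds to inequalities like (2) are in [6–8].

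We ask for the best rate whose constant is controlled by the data. For $r>0$ let $\mathcal A$ be the class of functions that are holomorphic in $S^r=\{z\in\mathbb C^n:\varrho(z,S)<r\}$, real at real points, and bounded in modulus by 1. Any function analytic near $S$ lies in such a class after division by a constant $M$. This division leaves the iterates unchanged if $t$ is replaced by $Mt$, and it replaces $\mu$ by $\mu M^\alpha$. Unless stated otherwise, **positive constants $C,c$ depend only on $S$ and $r$**.

Our main result (Theorem 3) is that for $f\in\mathcal A$, $\alpha\leqslant1/4$ and the steps allowed in [1], conditions (3), (4) imply
$$f(x_k)-f_*\leqslant C(\mu+\mu^4)\left(\frac{\ell(tk)^{m-2}}{tk}\right)^{4\alpha},\qquad k\geqslant1.\tag{5}$$
For $\alpha<1/4$ this order is attained on flat tori (Theorem 4). In that range, no choice of $\beta$ in (2) with a uniform $\nu$ yields (5) through the standard recursion. We work instead with the set of near-critical values
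$$E(\varepsilon)=\{f(x):x\in S,\ \|g(x)\|\leqslant\varepsilon\}.$$
Inequality (2) confines the part of this set below $f(x_0)$ to an interval of length $\varepsilon^\beta/\nu$. Theorem 1 bounds its measure by $\varepsilon$ times logarithms, with no error bound assumed. Theorem 2 then gives the complexity $\varepsilon^{-1}\ln^{m-1}(1/\varepsilon)$ from any starting point. For comparison, a Lipschitz gradient alone gives the essentially unimprovable order $\varepsilon^{-2}$ [9].

Near-critical values were first estimated by Yomdin [10], through polynomial approximation. Minimizing the gradient over level sets is the talweg method of Kurdyka [11], see also [12]. D'Acunto and Kurdyka [13] used it to bound the length of gradient trajectories of algebraic problems in terms of the degree. These methods naturally suggest bounds with some power of a logarithm. To get the exact power in (5), we replace Bezout's theorem by a weighted Chern – Levine – Nirenberg inequality. We combine it with a linear perturbation and the area formula, as in the Alexandrov – Bakelman – Pucci estimate. The winding valley in Section 3 is a periodic variant of Nesterov's Chebyshev – Rosenbrock function [14].

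## 1. Auxiliary facts

A closed set is *proximally smooth* with constant $R$ if the projection onto it is single-valued and continuous at distances less than $R$. The manifold $S$ has this property. Its possible constants are bounded above, because $S$ is not convex.

**Proposition 1** ([15], in the form of [1, Proposition 2]). *Let $S$ be proximally smooth with constant $\pi R/2$. Let $f$ and $f'$ be Lipschitz with constants $L$ and $L_1$ on $\{x\in\mathbb R^n:\varrho(x,S)<R\}$. If $0<t\leqslant t_0=(L_1+2L/R)^{-1}$, then*
$$f(x_k)-f(x_{k+1})\geqslant t\Big(1-\frac t{2t_0}\Big)\|g(x_k)\|^2\geqslant\frac t2\|g(x_k)\|^2.\tag{6}$$

We call such steps *admissible*. By Cauchy's inequalities, there is $t_*>0$ such that every $t\leqslant t_*$ is admissible for all $f\in\mathcal A$.

For an admissible step we also have
$$[f(x_{k+1}),f(x_k)]\subset E(C\|g(x_k)\|).\tag{7}$$
Indeed, $t\|g(x_k)\|\leqslant R/2$, so the path $y_\tau=P_S(x_k-\tau g(x_k))$, $0\leqslant\tau\leqslant t$, is continuous. It joins $x_k$ to $x_{k+1}$, and $\|y_\tau-x_k\|\leqslant2t\|g(x_k)\|$. The map $x\mapsto P_{T_x}$ is Lipschitz on $S$, so
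$$\|g(y_\tau)-g(x_k)\|\leqslant2t(L_1+CL)\|g(x_k)\|\leqslant C\|g(x_k)\|.$$
The intermediate value theorem gives (7).

Denote by $\mathbb B_\rho\subset\mathbb C^m$ and $B_\rho\subset\mathbb R^m$ the open balls of radius $\rho$ centred at 0. Normalize $dd^c$ so that $dd^c\ln|\zeta|$ is the unit mass at $0\in\mathbb C$.

For bounded plurisubharmonic functions $v_1,\dots,v_m$, the Bedford – Taylor product $\Lambda=dd^cv_1\wedge\dots\wedge dd^cv_m$ is a positive measure [16, Chapter III, §3]. It is defined locally, is invariant under holomorphic changes of coordinates, and does not change when pluriharmonic functions are added to the $v_l$. If each $v_l$ is a continuous function of the $l$-th coordinate alone, then $\Lambda$ is the product of the measures $dd^cv_l$.

**Proposition 2** (Chern – Levine – Nirenberg inequality, [16, Chapter III, Proposition 3.11]). *Let $V\not\equiv-\infty$ and $v_1,\dots,v_m$ be plurisubharmonic in $\mathbb B_4$, with all $v_l$ bounded. Then, with a constant depending only on $m$,*
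$$\int_{\mathbb B_2}|V|\,d\Lambda\leqslant C\|V\|_{L^1(\mathbb B_3)}\prod_{l=1}^m\sup|v_l|.$$

Fix finitely many holomorphic maps $\chi:\mathbb B_{10}\to S^r$, each embedding $B_{10}$ into $S$, such that the sets $\chi(B_1)$ cover $S$. They are obtained from local analytic parametrizations by dilation and compactness.

From now on $f\in\mathcal A$ is not constant on $S$, the constant case being trivial. For each chart put $F=f\circ\chi$. There is $\kappa\geqslant1$, depending only on the charts, such that
$$\kappa^{-1}\|g(\chi(u))\|\leqslant\|F'(u)\|\leqslant\kappa\|g(\chi(u))\|,\qquad u\in\overline{B}_2.\tag{8}$$
By Cauchy's inequality, the plurisubharmonic function $V=\ln\|F'\|$ is nonpositive in $\mathbb B_9$. It is not identically $-\infty$, since $S$ is connected. Define
$$\omega=\max_S\|g\|,\qquad p=\ell(1/\omega),\qquad p_\chi=1-\max_{\overline{\mathbb B}_3}V\geqslant1.$$
As $\omega\leqslant1/r$, we have $e^{-p}\leqslant\omega\leqslant Ce^{-p}$. The sub-mean-value inequality on the ball of radius 6 centred at a maximum point of $V$ in $\overline{\mathbb B}_3$ gives
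$$\|V\|_{L^1(\mathbb B_3)}\leqslant Cp_\chi.\tag{9}$$

Below, $J$ denotes the Jacobian determinant with respect to $u$.

**Lemma 1.** *Let $N_l,M_l$, $1\leqslant l\leqslant m$, be holomorphic in $\mathbb B_4$, real at real points, and bounded in modulus by $K\geqslant1$. Let $G_l=N_l/M_l$, $0<\rho_l\leqslant1$, and*
$$Z=\{u\in B_2:\ |M_l(u)|>\rho_l,\ |G_l(u)|<\rho_l\ \text{ for all }l\}.$$
*Then, with a constant depending only on $m$ and $K$,*
$$\int_Z|V|\,|J(G_1,\dots,G_m)|\,du\leqslant Cp_\chi\prod_{l=1}^m\rho_l\,\ell(1/\rho_l).$$

**Proof.** The functions
$$v_l=\max\left\{\frac1{2\rho_l}\int_{-\rho_l}^{\rho_l}\ln|N_l-aM_l|\,da,\ \ 2\ln\rho_l-1\right\}$$
are plurisubharmonic, and $|v_l|\leqslant C\ell(1/\rho_l)$. Let
$$h_l(\zeta)=\frac1{2\rho_l}\int_{-\rho_l}^{\rho_l}\ln|\zeta-a|\,da.$$
This function is continuous, $h_l\geqslant\ln\rho_l-1$, and $dd^ch_l$ is the uniform probability measure on $[-\rho_l,\rho_l]$. Hence $v_l=\ln|M_l|+h_l(G_l)$ on the open set $\{|M_l|>\rho_l\}$, and $\ln|M_l|$ is pluriharmonic there.

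Take $u\in Z$ with $J(G)(u)\ne0$. Near $u$, the map $G=(G_1,\dots,G_m)$ is a holomorphic coordinate system that commutes with conjugation. So it identifies real points with real points. In these coordinates $\Lambda$ is the product of the measures $dd^ch_l$. Therefore
$$\Lambda\geqslant\prod_l(2\rho_l)^{-1}\,|J(G)|\,du\quad\text{on }Z.$$
It remains to apply Proposition 2 and (9). $\square$

**Lemma 2.** *For every chart, $cp\leqslant p_\chi\leqslant Cp$.*

**Proof.** Lemma 1 with $N_l=z_l$, $M_l=2$, $\rho_l=1$ gives $\int_{B_2}|V|\,du\leqslant Cp_\chi$. So if $\|F'\|\leqslant Ce^{-q}$ on a fixed nonempty open subset of $B_1$, then $q\leqslant Cp_\chi$.

Applied to $B_1$ and $q=p$, this gives $p\leqslant Cp_\chi$. Applied to the overlap of $\chi(B_1)$ and $\tilde\chi(B_1)$, together with (8), it gives $p_{\tilde\chi}\leqslant Cp_\chi$. Since $S$ is connected, all the numbers $p_\chi$ are comparable. Finally, if $\chi(B_1)$ contains a maximum point of $\|g\|$, then $p_\chi\leqslant p+C$ by (8). $\square$

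The next estimate is a consequence of Taylor's formula.

**Lemma 3.** *For $x\in S$ and $\varrho=\varrho(x,\Omega_0)$,*
$$f(x)-f_*\leqslant C\big(\varrho\|g(x)\|+e^{-cp}\varrho^4\big).$$

**Proof.** Let $x_*\in\Omega_0$ be a nearest point to $x$. There is $\varrho_0>0$, depending only on the charts, such that for $\varrho\leqslant\varrho_0$ we can write $x=\chi(u)$, $x_*=\chi(u_*)$ with $u,u_*\in B_1$ and $\|u-u_*\|\leqslant\min\{1,C\varrho\}$. If $\varrho>\varrho_0$, the claim follows from $f(x)-f_*\leqslant C\omega\leqslant Ce^{-p}$.

If $\varrho\leqslant\varrho_0$, put $h(s)=F(u_*+s(u-u_*))-f_*$ for $0\leqslant s\leqslant2$. The segment lies in $B_2$. We have $h\geqslant0$, $h(0)=h'(0)=0$ and $|h'(1)|\leqslant C\varrho\|g(x)\|$. Cauchy's inequalities for $F'$ and Lemma 2 give $|h^{(4)}|\leqslant Ce^{-cp}\varrho^4$.

The expression $h(1)+\frac14h(2)-h'(1)$ vanishes for the monomials $s^2$ and $s^3$. So it is at most $C\max|h^{(4)}|$. Dropping the term $h(2)\geqslant0$ finishes the proof. $\square$

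## 2. The LPL inequality in measure and the rate of the GPA

**Theorem 1.** *For every $f\in\mathcal A$ that is not constant on $S$, and every $\varepsilon>0$,*
$$|E(\varepsilon)|\leqslant C\varepsilon\,\ell(1/\omega)\,\ell(1/\varepsilon)^{m-2}.\tag{10}$$

**Proof.** Since $|E(\varepsilon)|\leqslant2$, we may assume that $\varepsilon$ is less than a small constant. The set $E(0)$ is null by Sard's theorem, and
$$\sum_{i\geqslant0}2^{-i}\ell(2^i/\varepsilon)^{m-2}\leqslant C\ell(1/\varepsilon)^{m-2}.$$
So it suffices to prove the bound for $E(\varepsilon)\setminus E(\varepsilon/2)$.

Fix a chart. Let $E_\chi$ consist of those $s\notin E(\varepsilon/2)$ for which there is $u^0\in\overline B_1$ with $F(u^0)=s$ and $\|g(\chi(u^0))\|\leqslant\varepsilon$. The sets $E_\chi$ are measurable and cover $E(\varepsilon)\setminus E(\varepsilon/2)$. Put
$$\sigma=\kappa\varepsilon,\qquad\rho=\frac{\sigma^2}{2m},\qquad Q(z)=\sum_{i=1}^m\big((\partial_iF(z))^2+\sigma^2z_i^2\big).$$

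Take $s\in E_\chi$ and $a\in(-\rho,\rho)^m$, so that $\|a\|\leqslant\sigma^2/2$. Let $u$ minimize $Q(u)-(a,u)$ over the compact set $\{u\in\overline B_2:F(u)=s\}$. Comparison with $u^0$ gives
$$Q(u)\leqslant2\sigma^2+3\|a\|<4\sigma^2.$$
Thus $u\in B_2$ and $\|F'(u)\|<2\sigma$. On the other hand, $s\notin E(\varepsilon/2)$, so $\|F'(u)\|>\varepsilon/(2\kappa)$. As $\varepsilon$ is small, $|\partial_jF(u)|>\rho$ for some $j$.

By the Lagrange rule, $Q'(u)-a$ is a multiple of $F'(u)$. Eliminating the multiplier, we get
$$a_l=G_l(u;a_j):=\frac{\partial_lQ\,\partial_jF-(\partial_jQ-a_j)\,\partial_lF}{\partial_jF}(u),\qquad l\ne j.$$

For each $j$ write $G=(G_l)_{l\ne j}$, and for $|a_j|<\rho$ define
$$Z_j(a_j)=\{u\in B_2:\ \|F'\|<2\sigma,\ |\partial_jF|>\rho,\ |G_l|<\rho\ \text{ for }l\ne j\}.$$
We have shown that $(-\rho,\rho)^m\times E_\chi$ is covered, up to the order of coordinates, by the images of the $m$ smooth maps
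$$(u,a_j)\mapsto(a_j,G(u;a_j),F(u)),\qquad |a_j|<\rho,\quad u\in Z_j(a_j).$$
Their domains are open subsets of $\mathbb R^{m+1}$. The area formula yields
$$(2\rho)^m|E_\chi|\leqslant\sum_{j=1}^m\int_{-\rho}^{\rho}\int_{Z_j(a_j)}|J(G,F)|\,du\,da_j.\tag{11}$$

A determinant is linear in its last row. So on $Z_j(a_j)$,
$$|J(G,F)|\leqslant2\sigma\sum_{i=1}^m|J(G,u_i)|.$$
Apply Lemma 1 to the $m-1$ quotients $G_l$, each with parameter $\rho$, and to the quotient $z_i/2$ with parameter 1. All numerators and denominators are bounded in $\mathbb B_4$ by a constant depending only on $m$. We have $\ell(1/\rho)\leqslant C\ell(1/\varepsilon)$, while on $Z_j(a_j)$
$$|V|\geqslant\ln\frac1{2\sigma}\geqslant c\,\ell(1/\varepsilon).$$
Thus the weight $|V|$ cancels one logarithm. With Lemma 2 we obtain
$$\int_{Z_j(a_j)}|J(G,u_i)|\,du\leqslant Cp\,\rho^{m-1}\ell(1/\varepsilon)^{m-2}.$$
Now (11) gives $|E_\chi|\leqslant C\varepsilon p\,\ell(1/\varepsilon)^{m-2}$. Summation over the charts completes the proof. $\square$

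The first application needs no error bound and no restriction on the starting point.

**Theorem 2.** *Let $f\in\mathcal A$ be not constant on $S$, and let $t$ be admissible. For every $x_0\in S$ and $\varepsilon>0$,*
$$\#\{k:\|g(x_k)\|>\varepsilon\}\leqslant\frac{C\,\ell(1/\omega)\,\ell(1/\varepsilon)^{m-2}}{t\varepsilon}.\tag{12}$$
*This number is also at most $C\ell(1/\varepsilon)^{m-1}/(t\varepsilon)$. For every $k\geqslant1$, at least half of the indices $j<k$ satisfy*
$$\|g(x_j)\|\leqslant\varepsilon_k:=\frac{C_1\,\ell(1/\omega)\,\ell(tk)^{m-2}}{tk},\tag{13}$$
*where $C_1$ depends only on $S$ and $r$.*

**Proof.** Fix $i\geqslant0$ and consider the indices with $2^i\varepsilon<\|g(x_k)\|\leqslant2^{i+1}\varepsilon$. By (6) and (7), the corresponding intervals $[f(x_{k+1}),f(x_k)]$ have disjoint interiors, have length at least $t4^i\varepsilon^2/2$, and lie in $E(C2^{i+1}\varepsilon)$. By Theorem 1 their number is at most
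$$\frac{C2^{-i}p\,\ell(1/\varepsilon)^{m-2}}{t\varepsilon}.$$
Summing over $i$ gives (12).

If $\varepsilon\geqslant\omega$, the set in (12) is empty. Otherwise $\ell(1/\omega)\leqslant\ell(1/\varepsilon)$. This proves the second bound.

For $C_1\geqslant1$ we have $\ell(1/\varepsilon_k)\leqslant\ell(tk)$. So (12) with $\varepsilon=\varepsilon_k$ bounds the number of exceptional indices by $Ck/C_1$. Take $C_1\geqslant2C$. $\square$

Under (3) alone, the iterates in (13) lie within $\mu\varepsilon_k^\alpha$ of $\Omega$. For the function values we use the following consequence of (3) and (4):
$$\varrho(x,\Omega_0)\leqslant\mu\|g(x)\|^\alpha,\qquad x\in S_0.\tag{14}$$

**Theorem 3.** *Let $f\in\mathcal A$, let $t$ be admissible, and let (14) hold with $0<\alpha\leqslant1/4$. Then estimate (5) holds for all $k\geqslant1$.*

**Proof.** Lemma 3 and (14) give, for $x\in S_0$,
$$f(x)-f_*\leqslant C\big(\mu\|g(x)\|^{1+\alpha}+\mu^4e^{-cp}\|g(x)\|^{4\alpha}\big).\tag{15}$$
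Since $1-3\alpha\geqslant1/4$, we have
$$\|g\|^{1+\alpha}\leqslant\omega^{1-3\alpha}\|g\|^{4\alpha}\leqslant Ce^{-p/4}\|g\|^{4\alpha}.$$
Choose $j<k$ as in (13). By (6), $x_j\in S_0$ and $f(x_k)\leqslant f(x_j)$. Hence
$$f(x_k)-f_*\leqslant C(\mu+\mu^4)\,e^{-cp}p^{4\alpha}\left(\frac{\ell(tk)^{m-2}}{tk}\right)^{4\alpha}.$$
Finally, $e^{-cp}p^{4\alpha}\leqslant pe^{-cp}\leqslant C$. $\square$

Inequality (15) is valid for all $\alpha\in(0,1]$. Since $\|g\|\leqslant1/r$, it gives (2) with
$$\beta=\min\{4\alpha,1+\alpha\},\qquad \nu^{-1}=C(\mu+\mu^4).$$
For $1/4\leqslant\alpha<1$, the recursion of [1] therefore yields the rate $k^{-\beta/(2-\beta)}$ with $\beta>2\alpha$. At $\alpha=1/4$ this is $1/k$, without a logarithm.

For $\alpha<1/4$ the same recursion gives only the power $2\alpha/(1-2\alpha)$, which is less than $4\alpha$. For example, when $\alpha=1/10$, the power is $1/9$ in [1], $1/4$ from (15) and the recursion, and $2/5$ in Theorem 3.

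## 3. Sharpness of the estimates

Let $S=\mathbb T^m\subset\mathbb R^{2m}$ be the product of $m$ unit circles. In angular coordinates $\theta$ we have $\|g\|=\|\nabla f\|$, and (1) becomes
$$\theta^{k+1}=\theta^k-\arctan(t\nabla f(\theta^k)),$$
with the arctangent applied to each coordinate.

For integers $1\leqslant q\leqslant m$ and $d\geqslant12$ put $D=d^{q-1}$, $\xi_i=\theta_{i+1}-d\theta_i$, and
$$U(\theta)=\cos\theta_1+2\sum_{i=1}^{q-1}(1-\cos\xi_i),\qquad\theta^0=\frac\pi3(1,d,\dots,d^{q-1}).$$
Then $-1\leqslant U\leqslant4m$ and $U(\theta^0)=1/2$. Writing $e^{\pm\mathrm i\theta_j}$ in Cartesian coordinates, we see that $U$ is the restriction of a real polynomial whose modulus in $S^r$ is at most $e^{Kd}$, where $K=K(m,r)$.

**Lemma 4.** *There are $c_1,c_2>0$, depending only on $m$, with the following properties.*

(a) *If $|U(\theta)|\leqslant3/4$, then $\|\nabla U(\theta)\|\geqslant c_1/D$.*

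(b) *Let $\theta^{j+1}=\theta^j-\arctan(\tau_j\nabla U(\theta^j))$ for $j<k$, where $0<\tau_j\leqslant\tau\leqslant c_2d^{-2}$. If $k<D^2/(48\tau)$, then $0\leqslant U(\theta^k)\leqslant1/2$.*

**Proof.** (a) In the linear coordinates $(\theta_1,\xi_1,\dots,\xi_{q-1})$, the function $U$ is periodic and independent of $d$. Its critical values are odd integers. So on $\{|U|\leqslant3/4\}$ one of its partial derivatives in these coordinates is at least $c$ in modulus. The corresponding coordinate vectors have length at most $\sqrt qD$, which proves (a).

(b) Put $\Delta_j=\theta^{j+1}-\theta^j$. Since $s\arctan s\geqslant\arctan^2s$, we have $(\nabla U(\theta^j),\Delta_j)\leqslant-\|\Delta_j\|^2/\tau$. Also $\|\nabla^2U\|\leqslant Cd^2$. For small $c_2$ it follows that
$$U(\theta^j+s\Delta_j)\leqslant U(\theta^j)-\frac{s\|\Delta_j\|^2}{2\tau},\qquad0\leqslant s\leqslant1.$$
Hence $\sum_j\|\Delta_j\|^2\leqslant3\tau$, and the polygonal path through the points $\theta^j\in\mathbb R^q$ stays in $\{U\leqslant1/2\}$. On this set $\cos\xi_i>0$, so by continuity $|\xi_i|<\pi/2$ along the path.

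Suppose that $U(\theta^k)<0$. Then $\cos\theta_1^k<0$, so $|\theta_1^k-\theta_1^0|\geqslant\pi/6$. From $\theta_q=D\theta_1+\sum_{i<q}d^{q-1-i}\xi_i$ we get
$$|\theta_q^k-\theta_q^0|\geqslant D\Big(\frac\pi6-\frac\pi d\Big)\geqslant\frac D4.$$
The Cauchy – Schwarz inequality now gives $D^2/16\leqslant3\tau k$, a contradiction. $\square$

**Theorem 4.** *Let $S=\mathbb T^m$, $m\geqslant2$, $r>0$ and $0<t\leqslant t_*$.*

(a) *For every sufficiently small $\varepsilon$ there are a polynomial $f\in\mathcal A$ and a point $x_0\in S$ such that $\|g(x_k)\|>\varepsilon$ for all $k<c\ln^{m-1}(1/\varepsilon)/(t\varepsilon)$.*

(b) *For every $\alpha\in(0,1/4)$ there are $\mu,c_\alpha>0$, depending only on $m,r,\alpha$, with the following property. Whenever $tk$ is sufficiently large, there are a polynomial $f\in\mathcal A$ and a point $x_0\in S$ that satisfy (3), (4) and*
$$f(x_k)-f_*\geqslant c_\alpha\left(\frac{\ln^{m-2}(tk)}{tk}\right)^{4\alpha}.$$

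**Proof.** (a) Take $q=m$, $d=\lfloor\ln(1/\varepsilon)/(2K)\rfloor$, $b=2\varepsilon D/c_1$ and $f=bU$, and start from $\theta^0$. For small $\varepsilon$ we have $be^{Kd}\leqslant1$ and $t_*b\leqslant c_2d^{-2}$. So $f\in\mathcal A$, and Lemma 4 applies with $\tau=tb$. It gives $\|g(x_k)\|\geqslant2\varepsilon$ for all
$$k<\frac{D^2}{48tb}=\frac{c_1d^{m-1}}{96t\varepsilon}.$$

(b) *The function.* Take $q=m-1$. Denote the first $q$ angles by $\theta$ and the last one by $\psi$. For small $\delta>0$ put
$$d=\Big\lfloor\frac{\ln(1/\delta)}{2K}\Big\rfloor,\qquad b=D\delta^{1/\alpha},\qquad y=\sin\psi,\qquad w=y/\delta.$$
Since $\alpha<1/4$, we have $b=o(\delta^4)$ and $bd^2\to0$ as $\delta\to0$. Define
$$\Phi(w)=3w^4-8w^3+6w^2,\qquad H(w,U)=(1-\delta^2w^2)\,w^2\big[U+(w-1)(2U^2-3U)\big],$$
$$W=\delta^4\Phi(w)+bH(w,U(\theta)).$$
Note that $\Phi'(w)=12w(w-1)^2$, $\Phi(1)=1$ and $\Phi(w)\geqslant cw^2(1+w^2)$.

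As a polynomial in $y$ and $U$,
$$W=y^2(3y^2-8\delta y+6\delta^2)+b\delta^{-3}(1-y^2)y^2\big[\delta U+(y-\delta)(2U^2-3U)\big].$$
In $S^r$ we have $|U|^2\leqslant1/\delta$, so $W$ is bounded there uniformly in $\delta$. Thus $f=c_0W\in\mathcal A$ for some $c_0=c_0(m,r)>0$. Let $x_0$ have the angles $\theta^0$ and $\psi=\arcsin\delta$.

*Conditions (3) and (4).* On $S$ we have $|\delta w|\leqslant1$. Hence
$$|H|\leqslant Cw^2(1+|w|),\qquad|\partial_wH|\leqslant C|w|(1+|w|).$$
It follows that $W\geqslant c\delta^4w^2(1+w^2)$ for small $\delta$. So $f_*=0$ and $\Omega_0=\{y=0\}$. As $W(x_0)\leqslant2\delta^4$, we also have $|y|\leqslant C\delta$ on $S_0$.

At $w=1$, $\delta=0$ we have $\partial_UH=1$ and $\partial_wH=2U^2-U$. The latter is at least $3/8$ when $|U|\geqslant3/4$. Fix $\eta\in(0,1/2)$, depending only on $m$, such that for $|w-1|\leqslant\eta$, $-1\leqslant U\leqslant4m$ and small $\delta$,
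$$\tfrac12\leqslant\partial_UH\leqslant2,\qquad\text{and}\qquad\partial_wH\geqslant\tfrac14\ \text{ if }|U|\geqslant\tfrac34.\tag{16}$$
There are three cases.

- If $|w-1|\geqslant\eta$, the term with $\Phi'$ dominates in $\partial_wW$. So $|\partial_wW|\geqslant c\delta^4|w|^3$, and $|\partial_\psi W|\geqslant c|y|^3|\cos\psi|$.
- If $|w-1|\leqslant\eta$ and $|U|\geqslant3/4$, then $\partial_wW\geqslant b/4$. So $|\partial_\psi W|\geqslant b/(8\delta)\geqslant\delta^{1/\alpha}$.
- If $|w-1|\leqslant\eta$ and $|U|\leqslant3/4$, then Lemma 4(a) gives $\|\nabla_\theta W\|\geqslant c_1b/(2D)=c_1\delta^{1/\alpha}/2$.

In the last two cases $|y|\leqslant2\delta$. Thus $|y\cos\psi|\leqslant C\|\nabla W\|^\alpha$ everywhere on $S$. Conversely, all points with $y\cos\psi=0$ are stationary, because of the factors $y^2$ and $1-y^2$.

So $\Omega=\{y\cos\psi=0\}$ and $\varrho(x,\Omega)\leqslant C|y\cos\psi|$. This proves (3) with $\mu$ independent of $\delta$. Condition (4) holds because $|y|\leqslant C\delta$ on $S_0$.

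*The iterates.* Let $I=[\arcsin\delta,\arcsin((1+\eta)\delta)]$. We claim that
$$\psi_j\in I,\quad0\leqslant U(\theta^j)\leqslant\tfrac12\qquad\text{for all }\ j<\frac{D^2}{96c_0tb}.\tag{17}$$
This is true for $j=0$. Suppose that it holds up to an index $j$, and that $j+1$ is still in the stated range.

On $I$ we have $\partial_\psi^2W=O(\delta^2)$, so the map $\psi\mapsto\psi-\arctan(c_0t\,\partial_\psi W(\theta^j,\psi))$ is increasing there. At the left end of $I$,
$$\partial_wW=b\big[(1-\delta^2)(2U^2-U)-2\delta^2U\big]\leqslant0.$$
At the right end, $\partial_wW>0$. Hence this map sends $I$ into itself, and $\psi_{j+1}\in I$.

By (16), the steps made so far in $\theta$ have the form of Lemma 4(b), with $\tau=2c_0tb$. So $0\leqslant U(\theta^{j+1})\leqslant1/2$, and (17) follows by induction.

For the iterates in (17) we have $\Phi(w)\geqslant1$. Also $H\geqslant0$, by (16) and $H(w,0)=0$. Therefore
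$$f(x_j)-f_*\geqslant c_0\delta^4\qquad\text{for all }\ j<\frac{d^{m-2}}{96c_0t\,\delta^{1/\alpha}}.$$

Given $k$, put $T=tk$ and define $\delta$ by $\delta^{1/\alpha}=c_3T^{-1}\ln^{m-2}T$. For large $T$ we have $d\geqslant\alpha\ln T/(4K)$. If $96c_0c_3<(\alpha/(4K))^{m-2}$, the index $j=k$ lies in the above range. This proves (b). $\square$

The same family shows the limit of the pointwise inequality (2). The point with $w=1$, $\theta_1=\pi/2$ and all $\xi_i=0$ lies in $S_0$, and there $W=\delta^4$ and $\|\nabla W\|\leqslant D\delta^{1/\alpha}$. So for $\alpha<1/4$, inequality (2) with $\nu$ depending only on $S,r,\mu,\alpha$ forces $\beta\leqslant4\alpha$.

The function in Theorem 4(b) depends on $k$, as it must, since each fixed function has error $o(1/k)$. The theorem thus shows that the constant in this asymptotic rate cannot be bounded in terms of $S,r,t,\mu,\alpha$.

The constants in Theorems 1–3 depend on $S$ through a finite atlas, and we have not evaluated them numerically. The lower bounds are proved only for flat tori.
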